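# Weak Stochastic Trends and Error Contamination: The Limits of Super-Consistency in Gaussian Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression between cointegrated functional time series, the slope on the stochastic trends can be estimated at rate $T^{-1}$ despite measurement error, provided the trends are finite in number and fixed in strength. We determine how much of this survives without that proviso. For Gaussian regressors, and slopes satisfying a source condition with respect to the unknown trend covariance, we find the minimax rate up to constants. With a fixed number $d\ge2$ of arbitrarily weak trends and a sufficiently smooth slope, it is $T^{-3/4}$ for an exactly observed random walk, $T^{-2/3}$ under errors with a fixed dependence range, and $T^{-3/5}$ under general, possibly endogenous, short-memory errors. Further smoothness does not help. A new estimator, tuned to the model class, attains these rates. With two trends, autocovariance-based principal component estimators cannot uniformly improve on $T^{-1/2}$, however they are truncated. The same three exponents govern fixed processes with infinitely many trends whose variances decay at least geometrically.

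## 1 Introduction

Practitioners who regress one trending series on another rely on two classical facts: the slope is estimated at rate $T^{-1}$, and stationary measurement error does not change that rate (Stock, 1987). Both have recently been extended to curves. Building on Chang et al. (2016), Beare et al. (2017) and Seo (2024), and using autocovariances as Chen et al. (2022) do for stationary data, Nam and Seo (2025, Theorem 4.2) estimate the restriction $f^N$ of a functional slope to the nonstationary subspace at rate $T^{-1}$. They assume a finite, known number of trends and measurement errors that are uncorrelated from some lag $\kappa$ onward.

That theorem concerns one fixed process. Variances of functional data decay across directions, however, so the last trend may be very weak, or there may be no last trend. It is natural to hope that smoothness of the slope, the usual remedy in functional regression, restores a rate close to $T^{-1}$.

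We show that it does not. Consider a Gaussian regressor with $d\ge2$ trends whose increment variances lie in $[\lambda,1]$. Let its transitory part, including measurement error, have size $\sigma\le1$ and dependence range $\kappa$, and let the slope have smoothness $s$ relative to the trend covariance. With $n=T/d$, the minimax rate is

$$
r=\min\Big\{\frac1{n\sqrt\lambda},\ \rho\Big\},\qquad
\rho=\max\Big\{n^{-\frac{2s}{2s+1}},\ n^{-\frac34},\ \Big(\frac{\sigma}{n^2}\Big)^{\frac13},\ \min\Big[\Big(\frac{\kappa}{n^3}\Big)^{\frac14},\Big(\frac{\sigma}{n^3}\Big)^{\frac15}\Big]\Big\}. \tag{1}
$$

The bounds hold for all $T\ge4d$ and $\lambda\le1/2$, and they match without logarithmic factors. For fixed $d$ and $\lambda>0$ they give $T^{-1}$. For $\lambda=0$, the last three terms of $\rho$ are barriers that no smoothness removes. In particular, adding iid measurement error to a random walk changes the optimal exponent.

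These barriers come entirely from not knowing the trend covariance. This contrasts with independent sampling, where an unknown operator does not slow the optimal rate (Hall and Horowitz, 2007; Chen and Reiß, 2011; Blanchard and Mücke, 2018). The closest phenomenon we know of is in Hoffmann and Reiß (2008), where noise in the forward operator limits the rate. Here a barrier appears even when the design is observed exactly, because the operator that defines smoothness is learned too slowly. Other failures of uniformity in cointegration were studied by Ng and Perron (1997), for nearly unbalanced systems, and by Elliott (1998), for roots near unity. Mei and Shi (2024) noted that many random walks are nearly collinear, an effect reflected in the ratio $T/d$. To our knowledge, the barriers in (1) have not appeared before.

Section 2 fixes notation and Section 3 describes the model. Section 4 gives the lower bound, an estimator attaining it, a limitation of autocovariance-based estimators, and the extension to infinitely many trends. Section 5 concludes, and the Appendix contains all proofs.

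## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be a real separable Hilbert space with orthonormal basis $\{\phi_j\}_{j\ge0}$, and let $\mathcal H_y$ be $\mathbb R$ or $\mathcal H$. We write $a\otimes b=\langle a,\cdot\rangle b$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the order of quadratic forms. The $j$-th largest eigenvalue of $F$ is $\lambda_j[F]$, with rank-one eigenprojection $\Pi_j[F]$. The letter $C$ denotes absolute constants.

A centered, jointly Gaussian sequence $\{U_k\}$ in $\mathcal H$ has **envelope** $S$, a nonnegative trace-class operator, if

$$\operatorname{Var}\Big(\sum_k\langle h_k,U_k\rangle\Big)\le\sum_k\langle Sh_k,h_k\rangle$$

for every finite collection $\{h_k\}$. For a stationary sequence this is an upper bound on the spectral density.

### 2.2 Cointegrated $\mathcal H$-valued time series

In Nam and Seo (2025), $y_t=f(x_t)+u_t$, and one observes $y_t$ and $\tilde x_t=x_t+e_t$. The regressor decomposes as $x_t=\xi_t+\eta_t$, where $\xi_t=\sum_{i=1}^t\varepsilon_i$ is a random walk and $\eta_t$ is a linear process with absolutely summable coefficients.

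Let $\Lambda$ be the covariance of $\varepsilon_t$. The nonstationary subspace $\mathcal H^N$ is the closure of its range, $\mathrm P^N$ is the orthogonal projection onto it, and $f^N=f\mathrm P^N$. Setting $\nu_t=\eta_t+e_t$ and $w_t=u_t+(f-f^N)(\eta_t)-f^N(e_t)$ gives

$$\tilde x_t=\xi_t+\nu_t,\qquad y_t=f^N(\tilde x_t)+w_t,\qquad t=1,\dots,T. \tag{2}$$

## 3 Model

Fix an integer $d\ge2$, together with $s>0$, $\lambda\in[0,1/2]$, $\sigma\in[0,1]$ and $\kappa\in\{1,2,\dots,\infty\}$. Let $\mathcal P$ be the class of processes (2) that satisfy the following.

**Assumption 1.** The sequence $\{(\varepsilon_t,\nu_t)\}_{t\in\mathbb Z}$ is centered, stationary and jointly Gaussian, and the $\varepsilon_t$ are iid. Moreover:

(a) $\Lambda$ has rank $d$, and its nonzero eigenvalues lie in $[\lambda,1]$.

(b) $f^N=g\Lambda^s$ for some $g:\mathcal H\to\mathcal H_y$ with $\|g\|\le1$.

(c) $\{\nu_t\}$ has an envelope $\Sigma$ with $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le d\sigma^2$.

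(d) $\sum_{|i|\ge\kappa}\big(\|\mathbb E[\nu_0\otimes\nu_i]\|+\|\mathbb E[\nu_0\otimes\varepsilon_i]\|\big)\le T^{-2}$.

(e) $\mathbb E\|\sum_{t\in\mathcal I}w_t\|^2\le2|\mathcal I|$ for every interval $\mathcal I\subset\{1,\dots,T\}$.

The choice $\lambda=0$ in (a) allows arbitrarily weak trends, and then $r=\rho$. Condition (b) is the standard source condition. It is the counterpart on $\mathcal H^N$ of the smoothness that Nam and Seo impose on the stationary subspace in their Assumption 4.

Condition (d) corresponds to their Assumption E, applied to the whole transitory part. It allows arbitrary correlation at lags below $\kappa$ and is void when $\kappa=\infty$. The tolerance $T^{-2}$ admits geometrically decaying covariances, with $\kappa$ of order $\log T$. Condition (e) requires neither exogeneity nor Gaussianity of $w_t$.

**Remark 3.1.** Gaussian linear processes with absolutely summable coefficients have envelopes, as do finitely dependent stationary Gaussian sequences. Consider therefore any process of Nam and Seo with $d\ge2$ trends whose innovations and measurement errors are jointly stationary and Gaussian. After rescaling $\tilde x_t$ and $y_t$, it belongs to $\mathcal P$ with $\sigma=1$, $\kappa=\infty$, any given $s$ and some $\lambda>0$. For such processes, Assumption 1 only specifies the set over which uniformity is required.

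## 4 Lower bounds and estimation

### 4.1 The minimax lower bound

**Theorem 4.1.** *Let $T\ge4d$ and let $r$ be given by (1). Every estimator $\hat f$ satisfies*

$$\sup_{\mathcal P}\ \mathbb P\{\|\hat f-f^N\|\ge r/100\}\ge1/7 .$$

*This remains true if $\mathcal H^N$ is known, $x_t$ is a random walk, $u_t$ is iid Gaussian and independent of $\{x_t,e_t\}$, and the sum in Assumption 1(d) is zero. If the first term of $\rho$ is deleted, one may further require that $f^N=f^N\Lambda$, so that the slope loads only on the leading eigenspace of $\Lambda$.*

The processes in the proof have iid increments and finitely dependent Gaussian measurement errors. Each therefore satisfies the hypotheses of Theorem 4.2 of Nam and Seo (2025). Their pointwise conclusion is not contradicted, but Theorem 4.1 limits any uniform version of it. Letting $s\downarrow0$ with $\lambda=0$ shows that, without smoothness, even uniform consistency is impossible.

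**Remark 4.1.** The exponents have a simple informal explanation. Take one trend of variance $1$ and another of variance $\tau$. A change of size $r$ in the slope on the weak trend is invisible in $y_t$ when $rT\sqrt\tau\lesssim1$. Smoothness would exclude this change, unless $\Lambda$ is rotated through the same angle.

If increments over horizons shorter than $J$ are uninformative, that rotation is invisible in $\tilde x_t$ when $r^2T/(J\tau)\lesssim1$. Eliminating $\tau$ gives $r^4\asymp J/T^3$. Exact observation corresponds to $J=1$. Independent noise gives $J\asymp\sigma/\sqrt\tau$. A measurement that responds to the strong trend with a delay gives $J\asymp\min(\kappa,\sigma/r)$.

### 4.2 Proposed estimator

The estimator uses two time scales. The slope is fitted on long blocks, while the directions to be penalized are learned from shorter ones.

For a block length $B$, let $\mathcal I_k=\{(k-1)B+1,\dots,kB\}$ for $k\le N_B=\lfloor T/B\rfloor$. For a series $z_t$ with block means $\bar z_k$, put

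$$\nabla_kz=B^{-1/2}(\bar z_{k+1}-\bar z_k).$$

Given a constant $A\ge20$, and assuming $n\ge A$, set

$$\tau=\frac{A^4}{(n\rho)^2},\qquad B_1=\lfloor n/A\rfloor,\qquad B_0=\min\{\lceil n^3\rho^4\rceil,B_1\}. \tag{3}$$

With block length $B_0$, let $\widehat\Lambda$ be the self-adjoint part of

$$\frac1{N_{B_0}-5}\sum_{k=3}^{N_{B_0}-3}\ \sum_{|i|\le2}\nabla_k\tilde x\otimes\nabla_{k+i}\tilde x ,$$

and let $\widehat Q$ be its spectral projection for $(-\infty,2\tau]$. With block length $B_1$ and $m=N_{B_1}-1$, let

$$\widehat S=\frac1m\sum_{k=1}^m\nabla_k\tilde x\otimes\nabla_k\tilde x,\qquad \widehat G=\frac1m\sum_{k=1}^m\nabla_k\tilde x\otimes\nabla_ky .$$

The estimator is

$$
\hat f_A=\begin{cases}\hat f^{\rm ridge}=\widehat G(\widehat S+\tau\widehat Q)^{-1},&\lambda_d[\widehat S]<\tau,\\[2pt]
\widehat G\sum_{j\le d}\lambda_j^{-1}[\widehat S]\,\Pi_j[\widehat S],&\lambda_d[\widehat S]\ge\tau .\end{cases}
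$$

We set it to zero if $n<A$ or the inverse does not exist.

**Theorem 4.2.** *For every $\alpha\in(0,1)$ there are constants $A=A(\alpha)$ and $C_{\alpha,s}$ such that, for all $T\ge4d$,*

$$\sup_{\mathcal P}\ \mathbb P\{\|\hat f_A-f^N\|>C_{\alpha,s}\,r\}\le\alpha .$$

Thus (1) is the minimax rate. For fixed $d$ and $\lambda=0$, it takes the following forms.

| Transitory part | Minimax rate | Valid for |
|---|---|---|
| $\sigma=0$ | $T^{-3/4}$ | $s\ge3/2$ |
| $\sigma=1$, $\kappa\le T^{1/3}$ | $T^{-2/3}$ | $s\ge1$ |
| $\sigma=1$, $T^{1/3}\le\kappa\le T^{3/5}$ | $\kappa^{1/4}T^{-3/4}$ | $s\ge1$ |
| $\sigma=1$, $\kappa\ge T^{3/5}$ | $T^{-3/5}$ | $s\ge3/4$ |

The estimator depends on the class only through $d$ and $\rho$. It does not use $\lambda$, so the same procedure has error of order $T^{-1}$ when the trends are strong. It is also invariant to intercepts.

**Remark 4.2.** If $\Lambda$ is known, take $\widehat\Lambda=\Lambda$. The proof then applies with $\rho=n^{-2s/(2s+1)}$, whose exponent tends to $1$ as $s\to\infty$. The other terms in (1) are therefore the cost of not knowing $\Lambda$.

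**Remark 4.3.** Regression on long blocks is a form of low-frequency regression (Robinson and Marinucci, 2001; Phillips, 2014). The estimator $\widehat\Lambda$ combines autocovariance correction (Zhou, 1996), pre-averaging (Jacod et al., 2009) and flat-top weights (Politis and Romano, 1995). The horizon $\sigma/\sqrt\tau$ is familiar from volatility estimation under noise (Gloter and Jacod, 2001; Bibinger et al., 2014).

### 4.3 Autocovariance-based estimators

We next ask whether retuning the estimator of Nam and Seo would suffice. For a lag $k\ge0$, let $\widehat C_k=T^{-1}\sum_{t>k}\tilde x_t\otimes\tilde x_{t-k}$ and $\widehat D_k=\widehat C_k^*\widehat C_k$. The orientation is chosen so that $T^{-1}\sum\tilde x_{t-k}\otimes f(\tilde x_t)=f\widehat C_k^*$, as in their proofs. For weights $\varphi_j\ge0$, define

$$\hat f_{k,\varphi}=\Big(\frac1T\sum_{t>k}\tilde x_{t-k}\otimes y_t\Big)\widehat C_k\sum_{j:\lambda_j[\widehat D_k]>0}\varphi_j\,\lambda_j^{-1}[\widehat D_k]\,\Pi_j[\widehat D_k].$$

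Their estimators of $f^N$ and $f$ correspond to $\varphi_j=1\{j\le d\}$ and $\varphi_j=1\{j\le\mathsf K\}$. The family also contains ordinary principal component regression and ridge regression.

**Theorem 4.3.** *Let $\zeta_{0,t}$ and $\zeta_{1,t}$ be standard Gaussian random walks and let $u_t$ be iid $N(0,1)$, all independent. Put*

$$\tilde x_t=x_t=\zeta_{0,t}\phi_0+T^{-1/2}\zeta_{1,t}\phi_1,\qquad y_t=\langle\phi_0,x_t\rangle+u_t .$$

*Then, for every fixed $k\ge0$,*

$$\liminf_{T\to\infty}\mathbb P\Big\{\inf_{\varphi\ge0}\|\hat f_{k,\varphi}-f^N\|\ge T^{-1/2}\Big\}>0 .$$

This process belongs to $\mathcal P$ for $d=2$, $\lambda=0$ and all $s,\sigma,\kappa$. On those classes the family is not uniformly super-consistent, even if the weights are chosen with knowledge of the true slope. It is therefore rate-suboptimal whenever $s>1/2$.

### 4.4 The model with infinitely many trends

The least favorable processes above change with $T$. With infinitely many trends, a single process suffices.

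Fix $s\ge3/2$. Let $\mathcal Q_3$ be the class obtained from Assumption 1 by replacing (a) with $\lambda_j[\Lambda]\le2^{1-j}$ for all $j$, replacing the bounds in (c) with $\operatorname{tr}\Sigma\le1$, and dropping (d). Let $\mathcal Q_2$ be the subclass in which $\nu_t$ is iid and independent of $\{\varepsilon_t\}$, and let $\mathcal Q_1$ be the subclass with $\nu_t=0$. Put $(\vartheta_1,\vartheta_2,\vartheta_3)=(3/4,\,2/3,\,3/5)$.

**Theorem 4.4.** *Let $i\in\{1,2,3\}$.*

*(a) For every sequence of estimators $\hat f_T$ and every sequence $\delta_T\downarrow0$, there is one process in $\mathcal Q_i$, with $f^N=f^N\Lambda$, for which*

$$\limsup_{T\to\infty}\mathbb P\{\|\hat f_T-f^N\|\ge\delta_TT^{-\vartheta_i}\}\ge1/4 .$$

*(b) Let $\alpha\in(0,1)$ and compute $\hat f^{\rm ridge}$ with $d=\lceil2\log_2T\rceil+2$, $\rho=n^{-\vartheta_i}$ and $A=A(\alpha)$. For all large $T$, uniformly over $\mathcal Q_i$, its error is at most $C_{\alpha,s}(\log T/T)^{\vartheta_i}$ with probability at least $1-\alpha$.*

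Hence finiteness of the number of trends cannot be dropped from the $T^{-1}$ theorem. This is so even if the trend variances decay geometrically and the slope is the leading eigenfunction.

## 5 Concluding Remarks

For Gaussian regressors and slopes of smoothness $s>1/2$, super-consistency survives arbitrarily weak trends. Its exponent, however, is at most $3/4$ and falls further with measurement error. Our lower bounds apply to any larger model. Our upper bounds use Gaussianity of the regressor and knowledge of $d$ and $\rho$. We have not treated a data-driven choice of $\rho$ or estimation of the slope on the stationary subspace.

# Appendix

## A Mathematical preliminaries

Envelopes obey the following rules for jointly Gaussian sequences, by the definition and Minkowski's inequality.

- Shifts and subsequences keep their envelope.
- If $U_k$ has envelope $S$, then $FU_k$ has envelope $FSF^*$.
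- A sum of sequences with envelopes $S$ and $S'$ has envelope $2(S+S')$.
- A combination $\sum_ic_iU^{(i)}_k$ of sequences with common envelope $S$ has envelope $(\sum_i|c_i|)^2S$.

**Lemma A.1.** *If $U_1,\dots,U_N$ has envelope $S$, then*

$$\mathbb E\Big\|\frac1N\sum_k\big(U_k\otimes U_k-\mathbb E[U_k\otimes U_k]\big)\Big\|\le C\Big(\sqrt{\frac{\|S\|\operatorname{tr}S}N}+\frac{\operatorname{tr}S}N\Big).$$

*Proof.* For iid $N(0,S)$ variables, this is the upper bound in Theorem 4 of Koltchinskii and Lounici (2017). In general, the covariance of $(U_k)$ on $\mathcal H\times\dots\times\mathcal H$ is at most $\operatorname{diag}(S,\dots,S)$. Hence there is an independent centered Gaussian $(U_k')$ such that the $V_k=U_k+U_k'$ are iid $N(0,S)$. The conditional expectation of $V_k\otimes V_k-S$ given $(U_k)$ is $U_k\otimes U_k-\mathbb E[U_k\otimes U_k]$. Jensen's inequality finishes the proof. $\square$

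Write $\Lambda_\tau=\Lambda+\tau I$. The next lemma is a weighted version of the argument of Davis and Kahan (1970); see Jirak and Wahl (2020) for related relative bounds.

**Lemma A.2.** *Let $0\preceq\Lambda\preceq I$, and let $\widehat\Lambda$ be self-adjoint with spectral projection $\widehat Q$ for $(-\infty,2\tau]$. Suppose that $\mathcal E=\Lambda_\tau^{-1/2}(\widehat\Lambda-\Lambda)\Lambda_\tau^{-1/2}$ satisfies $\|\mathcal E\|\le1/2$. Then*

$$\Lambda+2\tau\widehat Q\succeq\tau I,\qquad\|\widehat Q\Lambda^s\|\le3(4\tau)^s+6\sqrt\tau\,\|\mathcal E\| .$$

*Proof.* We have $\frac12\Lambda_\tau\preceq\widehat\Lambda+\tau I\preceq\frac32\Lambda_\tau$. Thus $\widehat\Lambda\succeq-\frac\tau2I$ and

$$\Lambda\succeq\tfrac23\widehat\Lambda-\tfrac\tau3I\succeq\tau(I-\widehat Q)-\tfrac23\tau\widehat Q,$$

which gives the first claim. It also follows that $\|\widehat\Lambda\widehat Q\|\le2\tau$ and $\|\widehat Q\Lambda_\tau^{1/2}\|^2\le6\tau$.

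Let $P$ be the spectral projection of $\Lambda$ for $(4\tau,\infty)$, and put $X=\widehat Q\Lambda^sP$. With negative powers taken on the range of $P$,

$$X=(\widehat\Lambda\widehat Q)X\Lambda^{-1}P-\widehat Q\Lambda_\tau^{1/2}\,\mathcal E\,\Lambda_\tau^{1/2}\Lambda^{s-1}P .$$

The first term has norm at most $\|X\|/2$. Also, $\|\Lambda_\tau^{1/2}\Lambda^{s-1}P\|\le\sqrt{5/4}\,\{1+(4\tau)^{s-1/2}\}$. Hence $\|X\|\le\sqrt{30}\,\|\mathcal E\|\{\sqrt\tau+(4\tau)^s/2\}$. Adding $\|\Lambda^s(I-P)\|\le(4\tau)^s$ gives the second claim. $\square$

## B Proofs

### B.1 Proof of the result in Section 4.1

For lower bounds it suffices to take $\mathcal H_y=\mathbb R$, since a scalar response can be multiplied by a fixed unit vector.

Let $\zeta_{j,t}$, $j\ge0$, be two-sided standard Gaussian random walks with $\zeta_{j,0}=0$. Let $z_{j,t}$ and $u_t$ be iid $N(0,1)$. All these processes are independent. Put $\bar\zeta^{(\ell)}_t=\ell^{-1}\sum_{i=0}^{\ell-1}\zeta_{0,t-i}$, and note that

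$$\zeta_{0,t}-\bar\zeta_t^{(\ell)}=\sum_{i=0}^{\ell-2}\frac{\ell-1-i}{\ell}\Delta\zeta_{0,t-i}. \tag{B.1}$$

The coefficients in (B.1) sum to $(\ell-1)/2$. We begin with a hypercube bound of Assouad type.

**Lemma B.1.** *Let $p=d-1\ge1$, $n=T/d$ and $r>0$. Set*

$$\tau=\frac2{(nr)^2},\qquad b=\frac r{30\sqrt p},\qquad M=n^3r^4,$$

*and let $0\le a\le\sqrt2\,b$. For $\omega$ uniform on $\{-1,1\}^p$, suppose one observes the whole path $\zeta_0$ and, for $1\le t\le T$ and $1\le j\le p$,*

$$X_{j,t}=\omega_ja\,\bar\zeta^{(\ell)}_t+\sqrt\tau\,\zeta_{j,t}+\varsigma z_{j,t},\qquad Y_t=b\sqrt\tau\sum_{j=1}^p\omega_j\zeta_{j,t}+u_t .$$

*Assume one of the following:*

- *(i) $a=0$;*
- *(ii) $M\le1$, $\ell=1$ and $\varsigma=0$;*
- *(iii) $n^2r^3\le\sigma$, $\ell=1$ and $\varsigma=\sigma/2$;*
- *(iv) $Mr\le\sigma$, $\ell=\lceil M\rceil$ and $\varsigma=\sigma/2$.*

*Then every estimator $\hat\omega\in\{-1,1\}^p$, possibly randomized, makes at least $p/4$ sign errors in expectation.*

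*Proof.* Let $L$ be the $T\times T$ lower triangular matrix of ones. Put $\Gamma=\tau LL'+\varsigma^2I$ and $\delta=b\sqrt{p\tau}$. Define a reference law $\mathbb Q$ under which $\zeta_0$ has its true law, $X_j\sim N(0,\Gamma)$ and $Y\sim N(0,I+\delta^2LL')$, all independently. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le\frac{pa^2}2\mathcal J+\frac12\log\det(I+\delta^2LL'),\qquad\mathcal J=\mathbb E\big[\bar\zeta^{(\ell)\prime}\Gamma^{-1}\bar\zeta^{(\ell)}\big]. \tag{B.2}$$

To see this, apply the chain rule. The first term is the contribution of $X$ given $\zeta_0$. By convexity, the contribution of $Y$ given $(\zeta_0,X)$ can only increase if we also condition on all the $\zeta_j$. It then equals the second term, because $Y$ is conditionally $N(\mu,I)$ with $\mathbb E[\mu\mu']=\delta^2LL'$.

Since $L+L'\succeq0$, we have $I+\delta^2LL'\preceq(I+\delta L)(I+\delta L)'$. The second term of (B.2) is therefore at most $T\log(1+\delta)\le\sqrt2\,d/30$.

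For every $q\in\mathbb R^T$, the minimum-norm characterization of $\Gamma^{-1}$ gives

$$\bar\zeta^{(\ell)\prime}\Gamma^{-1}\bar\zeta^{(\ell)}\le\|q\|^2/\tau+\|\bar\zeta^{(\ell)}-Lq\|^2/\varsigma^2,$$

with $0/0=0$. Take $J=\lceil M\rceil$ and $q_t=J^{-1}\sum_{i=0}^{\min(J,t)-1}\Delta\zeta_{0,t-i}$. Then

$$\frac{r^2\,\mathbb E\|q\|^2}{\tau}\le\frac{r^2T}{J\tau}=\frac{dM}{2J}\le\frac d2,\qquad (Lq)_t=\frac1J\sum_{i=0}^{J-1}\zeta_{0,\max(t-i,0)} .$$

It remains to bound $\mathcal R=\mathbb E\|\bar\zeta^{(\ell)}-Lq\|^2$.

- In case (ii), $J=1$ and $\mathcal R=0$.
- In case (iii), each coordinate of $\bar\zeta^{(1)}-Lq$ is an average of increments over at most $J-1\le M$ steps. Thus $\mathcal R\le TM$, and $r^2\mathcal R/\varsigma^2\le4dn^4r^6/\sigma^2\le4d$.
- In case (iv), the $t$-th coordinate is $J^{-1}\sum_{i<J}\zeta_{0,\min(t-i,0)}$. It vanishes for $t\ge J-1$ and has variance at most $J-1$. Thus $\mathcal R\le M^2$, and $r^2\mathcal R/\varsigma^2\le4$.

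Since $pa^2/2\le r^2/900$, the first term of (B.2) is at most $d/200$. In case (i) it is zero. Hence $\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)\le d/16\le p/8$ in all cases.

Finally, compare the joint law of $\omega$ and the data with the product of the uniform law and $\mathbb Q$. The Donsker–Varadhan inequality gives

$$\tfrac12\mathbb E\langle\hat\omega,\omega\rangle\le p/8+p\log\cosh(1/2)\le p/4 .$$

The number of sign errors is $(p-\langle\hat\omega,\omega\rangle)/2$, and the lemma follows. $\square$

**Construction.** We now embed this experiment in the regression model. Let $j\ge1$ range over a finite or countable set. Take signs $\omega_j$, numbers $\tau_j\in(0,1]$ and $b_j,\varsigma_j\ge0$, and integers $\ell_j\ge1$, with $\sum\tau_j<\infty$ and $\sum b_j^2\le1/2$. Put $b_0=(1-\sum b_j^2)^{1/2}$ and

$$\beta=b_0\phi_0+\sum_j\omega_jb_j\phi_j,\qquad D=\sum_j\tau_j\phi_j\otimes\phi_j,\qquad c=\langle(I-D)\beta,\beta\rangle^{1/2}.$$

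The number $c$ lies in $[2^{-1/2},1]$ and does not depend on $\omega$. Let

$$v=\frac{(I-D)\beta}c=\frac{b_0}c\phi_0+\sum_j\omega_ja_j\phi_j,\qquad a_j=\frac{(1-\tau_j)b_j}c\le\sqrt2\,b_j,$$

and define

$$
\begin{aligned}
x_t&=\zeta_{0,t}v+\sum_j\sqrt{\tau_j}\,\zeta_{j,t}\phi_j,\qquad y_t=\langle\beta,x_t\rangle+u_t,\\
e_t&=\sum_j\big\{\varsigma_jz_{j,t}+\omega_ja_j(\bar\zeta_t^{(\ell_j)}-\zeta_{0,t})\big\}\phi_j .
\end{aligned}\tag{B.3}
$$

Here $\Lambda=v\otimes v+D$. The Cauchy–Schwarz inequality gives $v\otimes v\preceq I-D$, so $\Lambda\preceq I$. Also, $\Lambda\beta=cv+D\beta=\beta$. Thus $f^N=\langle\beta,\cdot\rangle$ satisfies $f^N=f^N\Lambda^s$ for every $s$. The observations are

$$
\begin{aligned}
\langle\tilde x_t,\phi_0\rangle&=(b_0/c)\,\zeta_{0,t},\\
\langle\tilde x_t,\phi_j\rangle&=\omega_ja_j\bar\zeta_t^{(\ell_j)}+\sqrt{\tau_j}\,\zeta_{j,t}+\varsigma_jz_{j,t},\\
y_t&=c\,\zeta_{0,t}+\sum_j\omega_jb_j\sqrt{\tau_j}\,\zeta_{j,t}+u_t .
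\end{aligned}\tag{B.4}
$$

**Proof of Theorem 4.1.** Take $p,\tau,b,M$ as in Lemma B.1, with $r$ from (1). Since $n\ge4$ and $\lambda\le1/2$, we have $nr\ge\sqrt2$. Together with $r\le1/(n\sqrt\lambda)$, this gives $2\lambda\le\tau\le1$. At least one of the four terms of $\rho$ is no smaller than $r$.

Suppose it is the first. Take $x_t=\sqrt\tau\sum_{j=0}^p\zeta_{j,t}\phi_j$, $e_t=0$ and $f^N=b\sum_{j=1}^p\omega_j\langle\phi_j,\cdot\rangle$. Then $\|f^N\|\le r\le(nr)^{-2s}\le\tau^s$, so Assumption 1 holds. This is case (i) of the lemma.

The second, third and fourth terms give cases (ii), (iii) and (iv), respectively. In the last case we also have $M\le\kappa$, so $\ell\le\kappa$. Use (B.3) for $j\le p$, with the common values $\tau,b,\ell,\varsigma$ of the lemma. Assumption 1(b) was checked above, and we verify the remaining parts. Put $\theta=\sum_j\omega_ja_j\phi_j$, so that $\|\theta\|\le r$.

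- On the plane spanned by $\phi_0$ and $\beta$, the operator $\Lambda$ has eigenvalue $1$ and determinant $\tau b_0^2/c^2\ge\tau/2\ge\lambda$. Its other nonzero eigenvalues equal $\tau$. This gives (a).
- By (B.1), $e_t$ has envelope $\varsigma^2\sum_{j=1}^p\phi_j\otimes\phi_j+\frac14(\ell-1)^2\theta\otimes\theta$. Since $(\ell-1)r\le\sigma$, this gives (c).
- By (B.1) and $\ell\le\kappa$, the sum in (d) is zero.
- Condition (e) follows from $w_t=u_t-\langle\beta,e_t\rangle$ and (c).

By (B.4), the data are a function of the observations in Lemma B.1, and this function does not depend on $\omega$.

In every case $\mathcal H^N=\operatorname{span}\{\phi_0,\dots,\phi_p\}$. Let $\hat\omega_j$ be the sign of $\hat f(\phi_j)$, and let $H\le p$ count the sign errors. Since $\mathbb EH\ge p/4$, we have $\mathbb P(H\ge p/8)\ge1/7$. On that event $\|\hat f-f^N\|\ge b\sqrt{p/8}\ge r/100$. Some fixed $\omega$ attains at least the average probability. If the first term of $\rho$ is deleted, only (B.3) is used, which proves the last assertion. $\square$

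### B.2 Proof of the result in Section 4.2

From here on, $\tau$ is given by (3).

**Lemma B.2.** *For any block length $B$, the sequences $\{\nabla_k\xi\}$ and $\{\nabla_k\nu\}$ have envelopes $\Lambda$ and $4\Sigma/B^2$. Moreover, $\mathbb E[\nabla_k\xi\otimes\nabla_k\xi]\succeq\frac23\Lambda$ and $\mathbb E\|\nabla_kw\|^2\le8/B^2$.*

*Proof.* We have $\nabla_k\xi=B^{-1/2}\sum_t\chi_{k,t}\varepsilon_t$, where $\chi_{k,t}=(1-|t-kB-1|/B)_+$. These weights satisfy

$$\sum_k\chi_{k,t}\le1,\qquad\sum_t\chi_{k,t}=B,\qquad\sum_t\chi_{k,t}^2=\frac{2B^2+1}{3B}.$$

The first two relations and the Cauchy–Schwarz inequality give the envelope $\Lambda$. The third gives the covariance bound.

Next, with missing $h_k$ set to zero,

$$\sum_k\langle h_k,\nabla_k\nu\rangle=B^{-3/2}\sum_k\sum_{t\in\mathcal I_k}\langle h_{k-1}-h_k,\nu_t\rangle .$$

Its variance is at most $4B^{-2}\sum_k\langle\Sigma h_k,h_k\rangle$. The last claim follows from Assumption 1(e). $\square$

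Put $\gamma_B=\sigma/(B\sqrt\tau)$, and note that $1/n\le\rho\le1$. Since $B_1\ge n/(2A)$, we have $\gamma_{B_1}\le2/A$. If $B\ge n^3\rho^4$, then $\gamma_B\le\sigma/(A^2n^2\rho^3)\le A^{-2}$. Thus $\gamma_B\le2/A$ for both block lengths in (3). Moreover,

$$\operatorname{tr}(\Lambda\Lambda_\tau^{-1})\le d. \tag{B.5}$$

By Lemma B.2, for both block lengths,

$$\{\Lambda_\tau^{-1/2}\nabla_k\tilde x\}\ \text{ has an envelope with norm at most }10\text{ and trace at most }10d. \tag{B.6}$$

**Lemma B.3.** *For $n\ge A$, the operator $\mathcal E=\Lambda_\tau^{-1/2}(\widehat\Lambda-\Lambda)\Lambda_\tau^{-1/2}$ satisfies*

$$\mathbb E\|\mathcal E\|\le CA^{-1/2},\qquad\sqrt\tau\,\mathbb E\|\mathcal E\|\le CA^2\rho .$$

*Proof.* Let $B=B_0$ and write $\nabla_k^+z=\sum_{|i|\le2}\nabla_{k+i}z=B^{-1/2}(\bar z_{k+3}-\bar z_{k-2})$.

*Fluctuation.* The self-adjoint part of $U\otimes V$ is $\frac14\{(U+V)\otimes(U+V)-(U-V)\otimes(U-V)\}$. Apply Lemma A.1 to $\Lambda_\tau^{-1/2}(\nabla_k\tilde x\pm\nabla^+_k\tilde x)$, using (B.6) and $N_B-5\ge T/(2B)$. This gives $\mathbb E\|\mathcal E-\mathbb E\mathcal E\|\le C\sqrt{B/n}$.

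*Bias.* The weights of $\varepsilon_t$ in $\sqrt B\,\nabla_k^+\xi$ lie in $[0,1]$. They equal $1$ within distance $B$ of $\mathcal I_k\cup\mathcal I_{k+1}$, a set that contains the support of $\chi_{k,\cdot}$. Hence $\mathbb E[\nabla_k\xi\otimes\nabla_k^+\xi]=\Lambda$, and $\mathbb E\widehat\Lambda-\Lambda$ is the self-adjoint part of

$$\mathbb E[\nabla_k\tilde x\otimes\nabla_k^+\nu]+\mathbb E[\nabla_k\nu\otimes\nabla_k^+\xi]. \tag{B.7}$$

Lemma B.2 and the Cauchy–Schwarz inequality give $\|\mathbb E\mathcal E\|\le5(4\gamma_B+4\gamma_B^2)\le40\gamma_B$.

A better bound holds if $B\ge\kappa$. The first term of (B.7) then involves only lags exceeding $B$. In the second term, the contributions of lags below $\kappa$ cancel by stationarity, because the weights of $\nu_t$ in $\nabla_k\nu$ sum to zero. The absolute weights in each of $\sqrt B\,\nabla_k\nu$ and $\sqrt B\,\nabla_k^+\nu$ sum to $2$. Assumption 1(d) therefore bounds the norm of (B.7) by $4T^{-2}$.

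Combining these bounds,

$$\mathbb E\|\mathcal E\|\le C\sqrt{B/n}+40\gamma_B1\{B<\kappa\}+4/(T^2\tau). \tag{B.8}$$

The first claim follows from $B\le n/A$, $\gamma_B\le2/A$ and $T^2\tau\ge A^4$.

For the second claim, multiply (B.8) by $\sqrt\tau$. Since $n^3\rho^4\ge1$, we have $B\le2n^3\rho^4$, so $\sqrt{\tau B/n}\le\sqrt2A^2\rho$. The last term contributes at most $\rho$. It remains to bound $\sigma/B$ when $B<\kappa$.

If $B=B_1$, then $\sigma/B\le2A/n\le2A\rho$. Otherwise $n^3\rho^4\le B<\kappa$, so $\rho<(\kappa/n^3)^{1/4}$. Definition (1) then forces $\rho^5\ge\sigma/n^3$, whence $\sigma/B\le\rho$. $\square$

**Proof of Theorem 4.2.** If $n<A$, then $\|f^N\|\le1\le Ar$. Assume therefore that $n\ge A$, and use block length $B_1$.

Define $\mathsf Z:\mathcal H\to\mathbb R^m$ by $\mathsf Zh=m^{-1/2}(\langle\nabla_k\tilde x,h\rangle)_{k\le m}$. Split it as $\mathsf Z=\mathsf Z_\xi+\mathsf Z_\nu$ according to (2), and put $\bar w^2=m^{-1}\sum_k\|\nabla_kw\|^2$. Then $\widehat S=\mathsf Z^*\mathsf Z$ and

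$$\widehat G=f^N\widehat S+\widehat W,\qquad\text{where }\ \|\widehat Wh\|\le\bar w\,\|\mathsf Zh\|\ \text{ for all }h. \tag{B.9}$$

We claim that, with probability at least $1-CA^{-1/2}$,

$$
\begin{gathered}
\|\mathcal E\|\le\tfrac12,\qquad\sqrt\tau\|\mathcal E\|\le A^3\rho,\qquad\|\Lambda_\tau^{-1/2}(\widehat S-\mathbb E\widehat S)\Lambda_\tau^{-1/2}\|\le\tfrac1{12},\\
\mathsf Z_\xi^*\mathsf Z_\xi\succeq\tfrac12\Lambda,\qquad\|\mathsf Z_\nu\|\le\frac{A^2}{4n},\qquad\bar w\le\frac{A^2}n .
\end{gathered}\tag{B.10}
$$

Each bound follows from Markov's inequality and $m\ge Ad/2$. The first two use Lemma B.3, and the third uses Lemma A.1 with (B.6). For the fourth, apply Lemma A.1 on $\mathcal H^N$ to $\Lambda^{-1/2}\nabla_k\xi$, which has envelope $\mathrm P^N$ and covariance at least $\frac23\mathrm P^N$. For the last two, Lemmas A.1 and B.2 give $\mathbb E\|\mathsf Z_\nu\|^2+\mathbb E\bar w^2\le CA^2/n^2$.

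Choose $A$ so that $CA^{-1/2}\le\alpha$, and work on the event (B.10).

*The ridge estimator.* By Lemma B.2 and the inequality $(a+b)^2\ge a^2/2-b^2$,

$$\mathbb E\widehat S\succeq\tfrac13\Lambda-4\gamma_{B_1}^2\tau I\succeq\tfrac13\Lambda-\tfrac\tau{24}I .$$

Hence $\widehat S\succeq\frac14\Lambda-\frac\tau8I$, and Lemma A.2 gives $F:=\widehat S+\tau\widehat Q\succeq\frac\tau8I$. By (B.9), $\hat f^{\rm ridge}-f^N=(\widehat W-\tau f^N\widehat Q)F^{-1}$. Since $\widehat S\preceq F$, we have $\|\mathsf ZF^{-1}\|^2\le8/\tau$. Therefore

$$\|\hat f^{\rm ridge}-f^N\|\le\bar w\sqrt{8/\tau}+8\|\Lambda^s\widehat Q\|\le\sqrt8\,\rho+24(4\tau)^s+48A^3\rho\le C_{\alpha,s}\,\rho, \tag{B.11}$$

where the last step uses $(n\rho)^{-2s}\le\rho$.

*The two branches.* Let $\hat\mu$ and $\mu$ be the $d$-th singular values of $\mathsf Z$ and $\mathsf Z_\xi$. By (B.10), $\mu\ge\sqrt{\lambda/2}$ and $|\hat\mu-\mu|\le\|\mathsf Z_\nu\|\le\sqrt\tau/4$.

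If $\hat\mu<\sqrt\tau$, then $\sqrt\lambda\le2\sqrt\tau$. This gives $\rho\le2A^2r$, and (B.11) proves the claim.

If $\hat\mu\ge\sqrt\tau$, then $\mu\ge\frac12\max(\sqrt\tau,\sqrt\lambda)\ge1/(2nr)$ and $\hat\mu\ge\frac45\mu$. Put $\widehat Q_d=I-\sum_{j\le d}\Pi_j[\widehat S]$. The operator $\mathsf Z_\xi$ vanishes on $(\mathcal H^N)^\perp$ and has rank $d$. Thus $\|\mathsf Z\widehat Q_d\|$, the $(d+1)$-th singular value of $\mathsf Z$, is at most $\|\mathsf Z_\nu\|$. It follows that

$$\mu\|\mathrm P^N\widehat Q_d\|\le\|\mathsf Z_\xi\widehat Q_d\|\le2\|\mathsf Z_\nu\|.$$

By (B.9),

$$\|\hat f_A-f^N\|\le\bar w/\hat\mu+\|\mathrm P^N\widehat Q_d\|\le4A^2r .\qquad\square$$

### B.3 Proofs of the results in Sections 4.3 and 4.4

**Proof of Theorem 4.3.** Work in the basis $(\phi_0,\phi_1)$, with matrix entries indexed by $0$ and $1$. Put $\zeta_t=(\zeta_{0,t},\zeta_{1,t})'$ and $R=\operatorname{diag}(1,T^{-1/2})$. Then $\widehat C_k=T\,RV_TR$, and Donsker's theorem gives

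$$V_T=T^{-2}\sum_{t>k}\zeta_{t-k}\zeta_t'\to_dV=\int_0^1WW',$$

where $W=(W_0,W_1)'$ is standard Brownian motion. The matrix $V$ is almost surely positive definite.

Let $\mathsf D=T^{-2}\widehat D_k$. Jointly with the above, $\mathsf D_{00}\to_dV_{00}^2$ and $\sqrt T\,\mathsf D_{01}\to_dV_{00}V_{01}$, while $\lambda_2[\mathsf D]\le\mathsf D_{11}=O_p(T^{-1})$. The second unit eigenvector $\hat v$, signed so that $\hat v_1\ge0$, solves

$$(\mathsf D_{00}-\lambda_2[\mathsf D])\hat v_0+\mathsf D_{01}\hat v_1=0.$$

Hence $\hat v_1\to_p1$ and $\sqrt Tf^N(\hat v)=\sqrt T\hat v_0\to_d\mathsf a:=-V_{01}/V_{00}$.

Let $\check f$ be the estimator with $\varphi\equiv1$. Then

$$\sqrt T(\check f-f^N)(\hat v)=\Big(T^{-1}\sum_{t>k}u_t\zeta_{t-k}\Big)'(V_T')^{-1}\operatorname{diag}(T^{-1/2},1)\,\hat v .$$

Given the regressors, this is centered Gaussian. Its variance converges, jointly with the preceding quantities, to $\mathsf b^2=(V^{-1})_{11}>0$.

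Consider the event that $|f^N(\hat v)|>T^{-1/2}$ and that $\check f(\hat v)$ and $f^N(\hat v)$ have opposite signs. Its probability tends to $\mathbb E[1\{|\mathsf a|>1\}\Phi(-|\mathsf a|/\mathsf b)]$, where $\Phi$ is the standard normal distribution function. The limit is positive because $\mathsf a$ is nondegenerate Gaussian given $W_0$. Since $\hat f_{k,\varphi}(\hat v)=\varphi_2\check f(\hat v)$, on this event the error is at least $|f^N(\hat v)|$ for every $\varphi\ge0$. $\square$

**Proof of Theorem 4.4.** (a) We superpose the least favorable perturbations for a sparse sequence of sample sizes and apply Fatou's lemma, a device used for individual lower rates by Antos et al. (2000). For $j\ge1$, put

$$\sigma_j=2^{-j},\qquad n_j=T_j/2,\qquad r_j=\sigma_jn_j^{-\vartheta_i},\qquad\tau_j=2/(n_jr_j)^2,\qquad b_j=r_j/30 .$$

Choose integers $2\le T_1<T_2<\cdots$ so large that $\tau_j\le2^{-j}$ and $\delta_{T_j}\le2^{-j}/30$. For $i=1,2,3$, these values satisfy the inequality in case (ii), (iii), (iv) of Lemma B.1, respectively, with $p=1$. Take $\ell_j$ and $\varsigma_j$ as prescribed there, and use (B.3) with all $j\ge1$.

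Since $\Lambda$ is a rank-one perturbation of $D$, we have $\lambda_{j+1}[\Lambda]\le\lambda_j[D]\le2^{-j}$. Also, $a_j(\ell_j-1)\le\sigma_j$ and $\sum\sigma_j=1$. By (B.1) and the Minkowski and Cauchy–Schwarz inequalities, $e_t$ has envelope $\frac14\sum_j(\sigma_j^2+\sigma_j)\phi_j\otimes\phi_j$. Its trace is below $1$, so the process lies in $\mathcal Q_i$ for every $\omega$.

Let the $\omega_j$ be iid uniform signs, and fix $j$. Reveal $\omega_l$, $\zeta_l$ and $z_l$ for all $l\ge1$ with $l\ne j$. These are independent of $(\omega_j,\zeta_0,\zeta_j,z_j,u)$. By (B.4), the sign of $\hat f_{T_j}(\phi_j)$ is then a randomized estimator in the experiment of Lemma B.1 with $p=1$. A wrong sign causes an error of at least $b_j\ge\delta_{T_j}T_j^{-\vartheta_i}$. Hence

$$\pi_j(\omega)=\mathbb P_\omega\{\|\hat f_{T_j}-f^N\|\ge\delta_{T_j}T_j^{-\vartheta_i}\}$$

satisfies $\mathbb E\pi_j\ge1/4$. Fatou's lemma, applied to $1-\pi_j$, gives $\mathbb E\limsup_j\pi_j\ge1/4$. Some $\omega$ therefore has $\limsup_j\pi_j(\omega)\ge1/4$.

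(b) The proof of (B.11) does not use the fourth or fifth bound in (B.10). It uses Assumption 1(a) only through $\Lambda\preceq I$ and (B.5). Here $\tau\ge T^{-2}$, so

$$\operatorname{tr}(\Lambda\Lambda_\tau^{-1})\le\sum_{j\ge1}\min(1,2^{1-j}T^2)\le\lceil2\log_2T\rceil+2=d .$$

Assumptions 1(b)–(e) hold with $(\sigma,\kappa)=(0,1)$, $(1,1)$ and $(1,\infty)$ for $i=1,2,3$. Since $s\ge3/2$, formula (1) gives $\rho=n^{-\vartheta_i}$. The result follows from (B.11). $\square$
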